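\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\Ccal{\mathcal C}
\def\Gcal{\mathcal G}
\def\Hcal{\mathcal H}
\def\Mcal{\mathcal M}
\def\Scal{\mathcal S}
\def\osc{\mathrm{osc}}

\begin{document}
\title{Detection of Short Signal Segments under an Unknown Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Yuan (2014) showed that a segment of length $d\gg\log n$ among $n$ Gaussian observations can be detected at amplitude $(\log n/d)^{1/2}$ if its shape is known, against $(\log n/d)^{1/4}$ if it is not. We determine how much of this gain survives when the timing of the signal is slightly uncertain. For every shape, if some detector finds the signal whenever at most one entry in a hundred is repeated, then a single scan that ignores the shape finds the original signal at $O(\log^2 n)$ times the amplitude. The scan is built from Cai and Yuan's hybrid statistic, and an example shows that it does lose a power of $\log n$. For time changes with $\beta$ derivatives we obtain optimal rates up to constants. These interpolate between the known-shape and unknown-shape rates, with a phase transition at $\beta=2$.
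\end{abstract}

\noindent{\bf Keywords:} minimax lower bound, optimal rate, scan statistics, signal detection, time warping.

\noindent{\bf AMS 2020 Subject Classification:} Primary: 62G10; Secondary: 62C20, 60G35.

\newpage

\section{Introduction}

Searching a long noisy record for a short known waveform is a common task in genomics, astronomy and engineering. The waveform seldom appears on exactly the expected time axis. A piece of DNA carries small duplications, a word is spoken at an uneven pace (Sakoe and Chiba, 1978), and an oscillating source drifts in frequency (Cand\`es, Charlton and Helgason, 2008).

Cai and Yuan (2014) measured the value of knowing the waveform when the time axis is exact. They found the optimal rates for known, arbitrary and smooth shapes, and attained them with three scans: a linear one, a quadratic one, and a hybrid that sums squares of bin averages. The linear scan can beat the other two by a power of the segment length. This suggests that other kinds of prior information could also give large improvements over the hybrid scan. We prove lower bounds that limit all such improvements, provided the detector has to tolerate small errors of timing.

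\subsection{Detection under an Unknown Clock}

We observe
$$
X_i=\mu_i+\epsilon_i,\qquad i=1,\ldots,n,
$$
with independent $N(0,1)$ errors, and test $H_0:\mu=0$. A \emph{shape} is a function $f$ on $\bR$ that vanishes outside $(0,1]$. A \emph{clock} is a Lipschitz function $h$ on $[0,2]$ with $h(0)=0$ and $1/2\le h'\le 3/2$. Together they produce the segment $m\in\bR^{2d}$ given by
\begin{equation}
\label{eq:model}
m_i=f(h(i/d)),\qquad i=1,\ldots,2d.
\end{equation}
The window of length $2d$ always contains the whole signal. The identity clock gives the model of Cai and Yuan.

For a set $\Mcal\subset\bR^{2d}$, the alternative is that $(\mu_{a+1},\ldots,\mu_{a+2d})\in\Mcal$ for an unknown $0\le a\le n-2d$, all other means being zero. The \emph{risk} of a test is its type I error plus its largest type II error. We call $\Mcal$ \emph{detectable} if the smallest risk tends to $0$, and \emph{undetectable} if it tends to $1$. Throughout, $d\le n^\xi$ for a fixed $0<\xi<1$, and $n$ is large. The shape may depend on $n$, as the least favorable signals of Cai and Yuan do. In all our lower bounds the shape and the length $d$ are disclosed to the detector.

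\subsection{Summary of Results}

Our first result applies to every shape. Let $W_n^*$ be the hybrid scan, maximized over dyadic bin sizes as well as over intervals. Suppose that some detector finds a signal under all clocks with speed between $1-\eta$ and $1$. We show that $W_n^*$ then finds the original signal after its amplitude is multiplied by
$$
C\eta^{-1/2}\log^2 n .
$$
Thus, for fixed $\eta$, no prior information that is stable under such clocks improves on the hybrid scan by more than $O(\log^2 n)$. We also give a signal for which an improvement of order $(\log n/\log\log n)^{1/2}$ is possible.

We next consider clocks within $\eta$ of the identity in the H\"older norm of order $\beta>1$. For a known shape with $l$ oscillations, the optimal rate for the amplitude $A=\|f\|_2$ is given by
$$
dA^2\asymp \log n+\min\left\{(\eta l)^{1/\beta},\ (l\log n)^{1/2}\right\}.
$$
This holds for each such shape when $\beta>2$, and for almost all binary coded shapes when $\beta>1$. Finally, for the least favorable known shape of smoothness $\alpha\ge1/4$ and fixed $\eta$, the optimal rate is
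$$
A\asymp \left({\log n\over d}\right)^{1/2}+d^{-\alpha}+\min\left\{d^{-{\alpha\beta\over 2\alpha\beta+1}},\ d^{-{2\alpha\over4\alpha+1}}(\log n)^{\alpha\over4\alpha+1}\right\}.
$$
If $\beta<2$, $\eta$ is fixed and $d$ exceeds a suitable power of $\log n$, the first formula with $l\asymp d$ is Cai and Yuan's rate for arbitrary signals, and the second is their rate for smooth signals. In that case disclosing the shape does not improve their rates even by a logarithm.

The closest earlier results concern the detection of paths. Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) derived lower bounds for lattice paths from the unpredictable walks of Benjamini, Pemantle and Peres (1998) and H\"aggstr\"om and Mossel (1998). Our random clocks borrow their multiscale construction. The exponent $1/\beta$ appears in Arias-Castro, Cand\`es and Durand (2011) for bands around smooth curves, with a logarithmic gap that we close in Section \ref{sec:disc}. A sinusoid under an unknown clock is a chirp, whose detection was studied by Cand\`es, Charlton and Helgason (2008) and Helgason (2008). We do not claim the exponent for chirps as new, although we know of no earlier bounds that match up to constants. Tests for curve registration (Collier, 2012) address a different problem, in which the time change belongs to the null hypothesis.

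In the path problems the inner product of two signals counts intersections. For a general shape it is a signed sum, and a lower bound has to exploit its cancellations. We do this by combining a two-point estimate with the John--Nirenberg inequality, an idea taken from work on regularization by noise (Davie, 2007; L\^e, 2022). The instability of high frequencies under small deformations is also the starting point of Mallat (2012).

Sections \ref{sec:arb}, \ref{sec:osc} and \ref{sec:smooth} treat arbitrary, oscillating and smooth shapes. Section \ref{sec:disc} gives the application to bands and some open questions. The proofs are in Section \ref{sec:proof}.

\section{Arbitrary Shapes}
\label{sec:arb}

Write $L=\log n$. Let $\theta\in\bR^d$ be any vector, padded with zeros on the right, and let $0<\eta\le1/2$. An \emph{$\eta$-stretch} of $\theta$ is a vector
$$
\left(\theta_{\lceil H(i)\rceil}\right)_{i=1}^{2d},\qquad\mbox{where $H$ is Lipschitz, }H(0)=0,\quad 1-\eta\le H'\le1 .
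$$
This is (\ref{eq:model}) with $f(x)=\theta_{\lceil dx\rceil}$ and $H(t)=d\,h(t/d)$. A stretch lists all the entries of $\theta$ in order, some of them twice. Any $T$ consecutive steps contain at most $\lceil\eta T\rceil$ repetitions.

To define the scan, take an interval of $\{1,\ldots,n\}$ and a power of two $w\le n$. Cut the interval into consecutive bins $B_1,\ldots,B_q$ of size $w$, where the last may be shorter, and put $Y_s=|B_s|^{-1/2}\sum_{i\in B_s}X_i$. Let
$$
W_n^*=\max\ {\sum_{s=1}^q(Y_s^2-1)\over L+\sqrt{qL}},
$$
with the maximum over all intervals and all $w$. The scan rejects $H_0$ when $W_n^*\ge8$. Up to normalization, each ratio is the hybrid statistic of Cai and Yuan. The scan uses no knowledge of $\theta$, $d$ or $\eta$.

The performance of the scan is governed by its noiseless counterpart. Let $\theta^{(w)}$ be obtained from $\theta$ by averaging over each of the bins $((s-1)w,sw]$, $s\ge1$. Define
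$$
R(\theta)=\max\ {\sum_{i\in I}(\theta^{(w)}_i)^2\over L+\sqrt{qL}},
$$
with the maximum over powers of two $w<2d$, integers $q\ge1$, and unions $I$ of $q$ consecutive bins. The same quantity limits every other detector.

\begin{theorem}
\label{th:arb}
There is an absolute constant $c>0$ with the following property. If $\theta\in\bR^d$ and $0<\eta\le1/2$ satisfy
$$
R(\theta)\le {c\,\eta\over\log^4 n},
$$
then every test has risk at least $1-\lfloor n/(2d)\rfloor^{-1/2}$ over the $\eta$-stretches of $\theta$. On the other hand, the risk of $W_n^*$ over $\{\theta\in\bR^d:R(\theta)\ge16\}$ tends to zero.
\end{theorem}

Since $R(t\theta)=t^2R(\theta)$, the following is immediate.

\begin{corollary}
\label{co:arb}
There is an absolute constant $C$ such that, for any $\Theta\subset\bR^d$, if the set of $\eta$-stretches of members of $\Theta$ is detectable, then the risk of $W_n^*$ over $\{t\theta:\theta\in\Theta,\ t\ge C\eta^{-1/2}\log^2n\}$ tends to zero.
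\end{corollary}

The set $\Theta$ may be a single vector. It may also be a class defined by qualitative information, since many such classes barely change under stretching. A stretch preserves signs, monotonicity, the number of modes, the total variation, and bounds of the form $|\theta_i-\theta_j|\le M|i-j|^\alpha$. It multiplies the size of the support, and each sum $\sum_i|\theta_i|^p$, by a factor between $1$ and $2$.

The factor $\log^2n$ in Corollary \ref{co:arb} cannot be replaced by a constant.

\begin{theorem}
\label{th:example}
Let $d=\lfloor n^\xi\rfloor$ and $\theta_i=z\,i^{-1/2}$ for $i\le d$. The $1/2$-stretches of $\theta$ are detectable if $z\ge3\xi^{-1/2}$. There is a constant $c>0$ such that the risk of $W_n^*$ for $\theta$ tends to one if $0\le z\le c(\log n/\log\log n)^{1/2}$.
\end{theorem}

\section{Oscillating Shapes}
\label{sec:osc}

The clocks of Section \ref{sec:arb} may change speed abruptly. We now ask how smooth the clock must be for knowledge of the shape to help.

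For $\beta>0$ and $p=\lceil\beta\rceil-1$, let $\|u\|_\beta$ be the largest of the supremum norms of $u,u',\ldots,u^{(p)}$ and the H\"older constant of order $\beta-p$ of $u^{(p)}$. We use this notation only with the letters $\alpha$ and $\beta$; $\|\cdot\|_2$ is the $L_2$ norm. For $\beta>1$ and $0<\eta\le1/2$, let $\Ccal_\beta(\eta)$ be the set of clocks $h(x)=x+u(x)$ with $u(0)=0$ and $\|u\|_\beta\le\eta$ on $[0,2]$. Here $\eta$ may depend on $n$. We say that $f$ is detectable, or undetectable, \emph{under} $\Ccal_\beta(\eta)$ if the set of vectors (\ref{eq:model}) with $h\in\Ccal_\beta(\eta)$ is.

Let $\Scal(l,K)$ be the set of shapes $f_0$ such that
$$
\int f_0^2=1,\qquad |f_0|\le K,\qquad \mathrm{TV}(f_0)\le Kl,\qquad \sup_x\left|\int_0^xf_0\right|\le{K\over l},
$$
where $\mathrm{TV}$ is the total variation. The last two conditions say that $f_0$ oscillates about $l$ times. Examples are a sinusoid or a square wave with $l$ periods. Further examples are the \emph{coded shapes}
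\begin{equation}
\label{eq:code}
f_\omega(x)=\sum_{j=1}^l\omega_j\,\phi(lx-j+1),\qquad\omega\in\{\pm1\}^l,
\end{equation}
where $\phi$ is a fixed infinitely differentiable function with compact support in $(0,1)$, $\int\phi=0$ and $\int\phi^2=1$. They belong to $\Scal(l,K)$ with $K$ depending only on $\phi$. Put
$$
E_n(l)=\log n+\min\left\{(\eta l)^{1/\beta},\ (l\log n)^{1/2}\right\}.
$$

\begin{theorem}
\label{th:osclower}
Let $1\le l\le d$ be an integer and let $\beta>1$. There is a constant $\underline c>0$, depending only on $\beta$, $K$ and $\xi$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\beta>2$ and $dA^2\le\underline cE_n(l)$, then $Af_0$ is undetectable under $\Ccal_\beta(\eta)$ for every $f_0\in\Scal(l,K)$.
\item[(ii)] If $\beta\le2$, the same conclusion holds when $dA^2\le\underline c\,\{\log n+(\eta l)^{1/2}(\log n)^{-3/2}\}$.
\item[(iii)] For any $\beta>1$, if $dA^2\le\underline cE_n(l)$, then $Af_\omega$ is undetectable under $\Ccal_\beta(\eta)$ for all but a fraction $2n^{-(1-\xi)/4}$ of the codes $\omega$.
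\end{enumerate}
\end{theorem}

A matching upper bound is attained by the better of two detectors. One is a linear scan over a net of clocks, and the other is $W_n^*$.

\begin{theorem}
\label{th:oscupper}
Let $1\le l\le d/(300K^2)$ and $\beta>1$. There is a constant $\overline c$, depending only on $\beta$ and $K$, such that $Af_0$ is detectable under $\Ccal_\beta(\eta)$ whenever $f_0\in\Scal(l,K)$ and $dA^2\ge\overline cE_n(l)$.
\end{theorem}

In cases (i) and (iii), the known-shape rate $dA^2\asymp\log n$ therefore survives exactly when $\eta l=O(\log^\beta n)$. That is, the clock may drift by $O(\log^\beta n)$ oscillations over the whole segment. At the other extreme, take $\eta$ fixed, $\beta<2$ and $l\asymp d\ge(\log n)^{\beta/(2-\beta)}$. Almost every known code then requires $A\asymp(\log n/d)^{1/4}$, which is the rate for a completely unknown signal.

\section{Smooth Shapes}
\label{sec:smooth}

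Let $\Hcal_\alpha(M)$ be the set of shapes with $\|f\|_\alpha\le M$ on $\bR$. Such a shape with amplitude $A$ can oscillate about $A^{-1/\alpha}$ times, which leads to the following rate.

\begin{theorem}
\label{th:smooth}
Fix $\alpha,M>0$, $\beta>1$ and $0<\eta\le1/2$. For $\log n\le d\le n^\xi$, let
$$
\gamma_n(d)=\left({\log n\over d}\right)^{1/2}+d^{-\alpha}+\min\left\{d^{-{\alpha\beta\over 2\alpha\beta+1}},\ d^{-{2\alpha\over4\alpha+1}}(\log n)^{\alpha\over4\alpha+1}\right\}.
$$
There are constants $0<\underline c\le\overline c$ such that some $f\in\Hcal_\alpha(M)$ with $\|f\|_2=\underline c\gamma_n(d)$ is undetectable under $\Ccal_\beta(\eta)$, while every $f\in\Hcal_\alpha(M)$ with $\|f\|_2\ge\overline c\gamma_n(d)$ is detectable under $\Ccal_\beta(\eta)$.
\end{theorem}

For an unknown smooth shape, Cai and Yuan found that the rate $(\log n/d)^{1/2}$ persists up to $d\asymp(\log n)^{2\alpha+1}$. For $\alpha\ge1/2$, knowing the shape but not the clock moves this transition to $d\asymp(\log n)^{2\alpha\beta+1}$. The exponent $\alpha\beta/(2\alpha\beta+1)$ equals the testing exponent $2\alpha/(4\alpha+1)$ of Ingster (1993) at $\beta=2$, and tends to $1/2$ as $\beta\to\infty$.

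The term $d^{-\alpha}$ has nothing to do with the clock. It comes from shapes that vanish at all sampling points. When $\alpha<1/4$ and $d\gg(\log n)^{1/(1-4\alpha)}$, it exceeds the rate stated in Theorem 4 of Cai and Yuan. That theorem therefore cannot hold in this range if the amplitude is measured by $\|f\|_2$ rather than at the sampling points.

\section{Discussions}
\label{sec:disc}

Our smooth random clocks also sharpen a bound of Arias-Castro, Cand\`es and Durand (2011). They consider $n$ nodes in $[0,1]^p$ such that a ball of radius $\rho\in[r,1]$ centered in the cube holds of order $n\rho^p$ nodes, where $r\to0$. The signal is a constant, of Euclidean norm $S$, on the nodes within $r$ of the graph of a function in a H\"older ball of order $\beta\ge2$. Their Proposition 3 shows that detection is impossible if $Sr^{1/(2\beta)}(\log n)^{3/2}\to0$, against their scan rate $S\gg r^{-1/(2\beta)}$.

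In fact $Sr^{1/(2\beta)}\to0$ suffices. Let one coordinate of the function be a constant plus the random function $u$ in (\ref{eq:smoothclock}), with $l=d=\lceil1/r\rceil$, $1<\tau<\beta$ and $k\asymp r^{-1/\beta}$, and keep the other coordinates constant. Each band has at least $cnr^{p-1}$ nodes. A node common to two independent bands lies within $Cr$ of both curves at some abscissa $i/d$. The bands thus share at most $Cnr^pN$ nodes, where $N$ counts the $i$ with $|u(i/d)-\tilde u(i/d)|\le C/l$. By (\ref{eq:meet}) and Jensen's inequality, the second moment of the likelihood ratio is at most $\bE\exp(CS^2N/d)\le2^{C'S^2/k}\to1$.

Three questions remain open. The best power of $\log n$ in Corollary \ref{co:arb} lies between $1/2$ and $2$, and we have not determined it. For $\beta\le2$ and fixed $\eta$, the threshold of an individual shape in $\Scal(l,K)$ is known only up to logarithms, apart from typical codes. Finally, the net of clocks used in Theorems \ref{th:oscupper} and \ref{th:smooth} can be exponentially large, and we have not shown that the same rates are attainable in polynomial time.

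\section{Proofs}
\label{sec:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters allowed in the theorem being proved.

\subsection{Three lemmas}

The first lemma is the usual mixture argument.

\begin{lemma}
\label{le:mix}
Let $m$ and $\tilde m$ be independent, identically distributed random elements of $\Mcal$. Every test has risk at least
$$
1-{1\over2}\left({\bE e^{\langle m,\tilde m\rangle}-1\over\lfloor n/(2d)\rfloor}\right)^{1/2}.
$$
In particular, $\Mcal$ is undetectable if $\bE e^{\langle m,\tilde m\rangle}\le n^{(1-\xi)/2}$.
\end{lemma}

\noindent{\it Proof.} Place $m$ in one of $\lfloor n/(2d)\rfloor$ disjoint windows, chosen uniformly. The fraction in parentheses is the $\chi^2$ divergence of the resulting mixture from the null, and the total variation distance is at most half its square root. \hfill$\Box$

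\medskip
The second is a form of the John--Nirenberg inequality (see Garsia, 1973). A proof is given in the Appendix.

\begin{lemma}
\label{le:jn}
Let $V_1,\ldots,V_N$ be adapted to a filtration $(\Gcal_s)_{s=0}^N$. Suppose that $|V_i|\le B$ for all $i$, and that $\bE(|\sum_{i>s}V_i|\mid\Gcal_s)\le B$ for all $s$. Then $\bE\exp\{|\sum_iV_i|/(20B)\}\le2$.
\end{lemma}

The third describes the scan. For a given interval and bin size, $\sum_sY_s^2$ is noncentral $\chi^2_q$. Its noncentrality $\nu$ is the squared norm of the projection of $\mu$ onto the span of the indicators of the bins. Write $t_q=L+\sqrt{qL}$.

\begin{lemma}
\label{le:scan}
If $\nu\ge16t_q$ for some interval and bin size, then $\bP(W_n^*\ge8)\ge1-2/L$. If $\nu\le t_q/100$ for all of them, as is the case under $H_0$, then $\bP(W_n^*\ge8)\le n^{-1/2}$.
\end{lemma}

\noindent{\it Proof.} In the first case, Chebyshev's inequality bounds the probability of acceptance by $(2q+4\nu)/(\nu/2)^2\le2/L$. In the second case we use
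$$
\bP\left\{\chi^2_q(\nu)\ge q+\nu+2\sqrt{(q+2\nu)x}+2x\right\}\le e^{-x}
$$
(Birg\'e, 2001, Lemma 8.1) with $x=3.5L$. Here $2\sqrt{qx}+2x\le7t_q$ and $\nu+2\sqrt{2\nu x}<t_q$. A union bound over at most $n^3$ statistics completes the proof. \hfill$\Box$

\subsection{Arbitrary shapes}

We prove Theorems \ref{th:arb} and \ref{th:example}.

\subsubsection{Lower bound}

Let $J$ be the integer with $2d\le2^J<4d$, so that $J\le CL$. Put $v=\eta/(4(J+3))$ and $\Lambda(x)=(1-|x-1|)_+$. With $U_{rj}$ independent and uniform on $[-1,1]$, define
$$
H(t)=(1-\eta/2)\,t+v\sum_{r=-2}^J\sum_{j\ge0}U_{rj}\,2^r\Lambda(2^{-r}t-j).
$$
Each scale $r$ contributes at most $2v$ in absolute value to the slope. Hence $H(0)=0$ and $1-\eta\le H'\le1$ for all values of the coefficients in $[-1,1]$.

Call $U_{rj}$ \emph{fresh at $s$} if $j2^r\ge s$, and let $\Gcal_s$ be generated by the variables that are not fresh at $s$. Then $H(t)$ is $\Gcal_s$-measurable for $t\le s$. We shall use two properties of $H$.

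\begin{enumerate}
\item[(P1)] For integers $0\le s<t\le2d$, at least two variables that are fresh at $s$ enter $H(t)$ with a coefficient of at least $v(t-s)/12$.
\item[(P2)] Over $T$ consecutive indices $i$, the values $\lceil H(i)\rceil$ lie among $T$ consecutive integers, and each is taken at most twice.
\end{enumerate}

For (P1), note that two integers $r\in[-2,J]$ satisfy $(t-s)/6<2^r\le2(t-s)/3$. For each, choose $j$ with $2^{-r}t-j\in[1/2,3/2)$. Then $j2^r>t-(3/2)2^r\ge s$ and $\Lambda(2^{-r}t-j)\ge1/2$. Property (P2) follows from $1/2\le H'\le1$.

The main step shows that a single Haar level, read through $H$, is nearly orthogonal to any fixed sequence of comparable local energy.

\begin{lemma}
\label{le:level}
Let $w\ge1$, $\lambda>0$ and $G(T)=\lambda(L+\sqrt{LT/w})$. Let $\psi$ be constant on each cell $(i-1,i]$, and suppose that $\Psi(x)=\int_0^x\psi$ satisfies $|\Psi|\le w|\psi|$ everywhere. Suppose that $\int_I\psi^2\le G(|I|)$ for every interval $I$. Let $g_1,\ldots,g_{2d}$ be numbers whose squares sum to at most $G(T)$ over any $T$ consecutive indices. Then
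$$
\bE\exp\left\{{c\,\eta\over\lambda L^3}\Big|\sum_{i=1}^{2d}g_i\psi(H(i))\Big|\right\}\le2 .
$$
\end{lemma}

\noindent{\it Proof.} We apply Lemma \ref{le:jn} to $V_i=g_i\psi(H(i))$. Fix $s$ and put $T_0=\lceil wL\rceil$. By (P2) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:near}
\sum_{s<i\le s+T_0}|V_i|\le\sqrt2\,G(T_0)\le C\lambda L .
\end{equation}
As $s$ is arbitrary, this also bounds each $|V_i|$. The later indices are covered by at most $J$ blocks $I=(s+T,s+2T]\cap(0,2d]$, with $T=T_0,2T_0,4T_0,\ldots$. Fix such a block, and write
$$
\Gamma_{ij}=\bE\{\psi(H(i))\psi(H(j))\mid\Gcal_s\},\qquad i,j\in I .
$$

Let $j\in I$. Let $Z$ be either $H(j)$ itself, or $H(j)$ with one variable that is fresh at $s$ replaced by $1$ or $-1$. The slope bounds still hold after the replacement, so $Z\in[H(s),H(s)+2T]$. By (P1), $Z$ still contains a variable that is fresh at $s$ with coefficient at least $vT/12$. Its conditional density given $\Gcal_s$ is therefore at most $6/(vT)$, and
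\begin{equation}
\label{eq:rho}
\bE\{\psi(Z)^2\mid\Gcal_s\}\le\rho:={6G(2T)\over vT}.
\end{equation}
In particular $\Gamma_{jj}\le\rho$.

Now let $i<j$ belong to $I$. By (P1) for the pair $(i,j)$, we can write $H(j)=Z_0+bU$, where $b\ge v(j-i)/12$ and $U$ is fresh at $i$ and independent of $(Z_0,\Gcal_i)$. Integrating over $U$ alone gives
$$
|\bE_U\psi(Z_0+bU)|={|\Psi(Z_0+b)-\Psi(Z_0-b)|\over2b}\le{w\over2b}\left\{|\psi(Z_0+b)|+|\psi(Z_0-b)|\right\}.
$$
The bound (\ref{eq:rho}) applies to $H(i)$ and to $Z_0\pm b$. By the Cauchy--Schwarz inequality,
$$
|\Gamma_{ij}|\le{w\rho\over b}\le{12w\rho\over v(j-i)} .
$$
The absolute row sums of the symmetric matrix $\Gamma$ are thus at most $C\rho wL/v$, and so is its operator norm. Since $T\ge wL$, we have $G(2T)^2\le C\lambda^2LT/w$. Hence
$$
\bE\Big\{\Big(\sum_{i\in I}V_i\Big)^2\,\Big|\,\Gcal_s\Big\}\le G(T)\,{C\rho wL\over v}\le{C\lambda^2L^2\over v^2}.
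$$
Take square roots, sum over the blocks, and add (\ref{eq:near}). The conditions of Lemma \ref{le:jn} hold with $B=C\lambda L^2/v\le C\lambda L^3/\eta$. \hfill$\Box$

\medskip
We now prove the lower bound in Theorem \ref{th:arb}. We may assume $\theta\ne0$. Let $f_w(t)=\theta^{(w)}_{\lceil t\rceil}$ for $t>0$, and $f_w(t)=0$ otherwise. Put $\bar w=2^{J-1}\in[d,2d)$ and $\psi_w=f_w-f_{2w}$ for powers of two $w<\bar w$. On each bin of width $2w$, the function $\psi_w$ takes opposite constant values on the two halves. Its primitive is therefore bounded by $w|\psi_w|$.

An interval $I$ of length $T$ meets at most $T/w+2$ bins of width $w$. By the definition of $R$, both $\int_If_w^2$ and $\int_If_{2w}^2$ are at most $3R(\theta)(L+\sqrt{LT/w})$. It follows that $\psi_w$ meets the conditions of Lemma \ref{le:level} with $\lambda=12R(\theta)$. By (P2), so do the sequences $g_i=f_w(H(i))$ and $g_i=f_{2w}(H(i))$, for every realization of $H$.

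Let $\tilde H$ be an independent copy of $H$, and let $m$ and $\tilde m$ be the two stretches of $\theta$. Write $[\varphi,\tilde\varphi]=\sum_{i\le2d}\varphi(H(i))\tilde\varphi(\tilde H(i))$. Telescoping over scales, as in a paraproduct decomposition, gives
$$
\langle m,\tilde m\rangle=[f_1,f_1]=[f_{\bar w},f_{\bar w}]+\sum_{w<\bar w}\left([\psi_w,f_w]+[f_{2w},\psi_w]\right).
$$
Since $f_{\bar w}$ is supported on one bin, (P2) bounds the first term by $2\int f_{\bar w}^2\le4R(\theta)L$. There are fewer than $2J$ other terms. Lemma \ref{le:level} applies to $[\psi_w,f_w]$ conditionally on $\tilde H$, and to $[f_{2w},\psi_w]$ conditionally on $H$. If $R(\theta)\le c\eta/L^4$ with $c$ small, each of these terms $Q$ thus satisfies $\bE e^{2J|Q|}\le2$. By H\"older's inequality,
$$
\bE e^{\langle m,\tilde m\rangle}\le2e^{4R(\theta)L}\le3 ,
$$
and Lemma \ref{le:mix} gives the claim.

\subsubsection{Upper bound}

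The maximum defining $R(\theta)$ is attained by a set of bins that all meet $(0,d]$. These bins lie in $(0,2d]$, so their translates by $a$ are examined by the scan. If $R(\theta)\ge16$, the corresponding noncentrality is at least $16t_q$. Lemma \ref{le:scan} then bounds both errors, which completes the proof of Theorem \ref{th:arb}.

\subsubsection{The example}

Let $\theta_i=zi^{-1/2}$. Since $\lceil H(i)\rceil\le i$, every stretch satisfies $m_i\ge\theta_i$ for $i\le d$. The statistic
$$
\Big(\sum_{i\le d}i^{-1}\Big)^{-1/2}\sum_{i\le d}i^{-1/2}X_{a+i}
$$
has variance one, and its mean at the true location is at least $z\sqrt{\log d}$. For $z\ge3\xi^{-1/2}$ this is at least $(3-o(1))\sqrt L$. Rejecting when the maximum over $a$ exceeds $2\sqrt L$ therefore gives vanishing risk.

Now consider any $q$ bins examined by $W_n^*$ when the signal is $\theta$. The sum of the means over a bin $B$ is at most $2z|B|^{1/2}$, so each bin contributes at most $4z^2$ to $\nu$. For $s\ge3$, the $s$th bin that meets the signal involves only $\theta_i$ with $i>(s-2)w$, and contributes at most $z^2/(s-2)$. Thus $\nu\le z^2(9+\log q)$. Treating $q\le L^2$ and $q>L^2$ separately gives $\nu/t_q\le Cz^2(\log L)/L$. The second part of Lemma \ref{le:scan} completes the proof of Theorem \ref{th:example}.

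\subsection{Oscillating shapes}

We prove Theorems \ref{th:osclower} and \ref{th:oscupper}.

\subsubsection{Lower bounds}

If $dA^2\le cL$, the identity clock gives $\|m\|^2\le K^2dA^2\le(1-\xi)L/2$, and Lemma \ref{le:mix} applies. In each part of Theorem \ref{th:osclower} we may therefore assume that the second term of the bound is at least $L$, and that $dA^2$ is at most a small multiple of that term.

Let $\chi$ be an infinitely differentiable function that vanishes outside $(0,4)$ and equals one on $[1,3]$. Take parameters $\tau>1$ and $1\le k\le l$. The \emph{scales} are the numbers $T=2^r/k\le1$ with $r=0,1,\ldots$. With $U_{Tj}$ and $U'_{Tj}$ independent and uniform on $[-1,1]$, let $h(t)=t+u(t)$, where
\begin{equation}
\label{eq:smoothclock}
u(t)={1\over l}\sum_T(kT)^\tau\sum_{j\ge0}\left\{U_{Tj}+U'_{Tj}\,(t/T-j)\right\}\chi(t/T-j).
\end{equation}
At most four terms of the inner sum are nonzero at any point, so its derivative of any order $p$ is bounded by $C_pT^{-p}$. Hence $u(0)=0$ and $\|u\|_\beta\le Cl^{-1}\sum_T(kT)^\tau T^{-\beta}$. This is at most $Ck^\beta/l$ if $\tau<\beta$, and at most $Ck^2L/l$ if $\beta\le\tau=2$. For small $c_0$, each of the following choices thus ensures that $h\in\Ccal_\beta(\eta)$:
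$$
\begin{array}{lll}
\mbox{for (i):}&\tau=(2+\beta)/2,&k=c_0(\eta l)^{1/\beta};\\
\mbox{for (ii):}&\tau=2,&k=c_0(\eta l/L)^{1/2};\\
\mbox{for (iii):}&\tau=(1+\beta)/2,&k=c_0(\eta l)^{1/\beta}.
\end{array}
$$
By the reduction above, $k\ge1$ for large $n$. Let $\Gcal_s$ now be generated by the variables with $jT<s$, so that $h(t)$ is $\Gcal_s$-measurable for $t\le s$.

\begin{lemma}
\label{le:two}
Let $0\le s<t\le2$.
\begin{enumerate}
\item[(a)] If $k(t-s)\ge3$, then $h(t)=Z+bU$, where $U$ is uniform on $[-1,1]$ and independent of $(Z,\Gcal_s)$, and $b\ge\{k(t-s)/6\}^\tau/l$.
\item[(b)] If $k(t-s)\ge18$, $s<x<t$ and $f_0\in\Scal(l,K)$, then
$$
\left|\bE\{f_0(h(x))f_0(h(t))\mid\Gcal_s\}\right|\le{C\over k(t-x)\,\{k(t-s)\}^{\tau-1}} .
$$
\end{enumerate}
\end{lemma}

\noindent{\it Proof.} Let $T$ be the scale in $((t-s)/6,(t-s)/3]$, and choose $j$ with $t/T-j\in[2,3)$. Then $jT>s$, and $U=U_{Tj}$ enters $h(t)$ with coefficient $b=(kT)^\tau/l$. This proves (a).

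For (b), recall that the integral of $f_0$ over any interval is at most $2K/l$ in absolute value. Suppose first that $t-x>T$. Then $t-x>(t-s)/6\ge3/k$, and (a) for the pair $(x,t)$ gives
$$
|\bE\{f_0(h(t))\mid\Gcal_x\}|\le K\{k(t-x)/6\}^{-\tau}.
$$
The claim follows because $|f_0|\le K$ and $t-x>(t-s)/6$.

Suppose next that $t-x\le T$. Then $p=x/T-j$ lies in $[1,3)$, so $\chi$ equals one at both points. Condition on all variables other than $U$ and $U'=U'_{Tj}$, and put $z=U+pU'$. For some constants $c_1$ and $c_2$,
$$
h(x)=c_1+bz,\qquad h(t)=c_2+bz+bU'(t-x)/T .
$$
The pair $(z,U')$ has density $1/4$ on a parallelogram contained in $\{|z|\le4\}$. For fixed $z$, the variable $U'$ ranges over an interval, and the integral of $f_0(h(t))$ over this interval is at most $2KT/\{lb(t-x)\}$ in absolute value. The conditional expectation is therefore bounded by
$$
{4K^2T\over lb(t-x)}={4K^2\over k(t-x)(kT)^{\tau-1}},
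$$
and $T>(t-s)/6$ gives (b). \hfill$\Box$

\medskip
\noindent{\it Parts (i) and (ii).} Put $D=d/k\ge1$. Condition on an independent copy $\tilde h$ of $h$, and let $V_i=A^2f_0(\tilde h(i/d))f_0(h(i/d))$, so that $\langle m,\tilde m\rangle=\sum_iV_i$. Fix $s=i_0/d$ and write $\Gamma_{ij}=\bE\{f_0(h(i/d))f_0(h(j/d))\mid\Gcal_s\}$. Then
$$
\bE\Big\{\Big(\sum_{i>i_0}V_i\Big)^2\,\Big|\,\Gcal_s\Big\}\le2K^2A^4\sum_{i_0<i\le j\le2d}|\Gamma_{ij}| .
$$
Put $y_j=(j-i_0)/D$. The terms with $y_j<18$ contribute at most $CD^2$ to the last sum. The diagonal terms contribute at most $2K^2d\le CD^2$, because $k^2\le l\le d$. For $y_j\ge18$, Lemma \ref{le:two}(b) gives
$$
\sum_{i_0<i<j}|\Gamma_{ij}|\le C\int_0^{Dy_j}\min\left\{1,{Dy_j^{1-\tau}\over p}\right\}dp=CDy_j^{1-\tau}(1+\tau\log y_j).
$$
The points $y_j$ are spaced by $1/D\le1$ and do not exceed $2k$. Comparison with an integral yields
$$
\sum_{i_0<i\le j\le2d}|\Gamma_{ij}|\le CD^2\left(1+\int_1^{2k}y^{1-\tau}\log y\,dy\right).
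$$
The right side is at most $CD^2$ if $\tau>2$, and at most $CD^2L^2$ if $\tau=2$. Also $|V_i|\le K^2A^2$. Lemma \ref{le:jn} thus applies with $B=CdA^2/k$ in case (i), and with $B=CdA^2L/k$ in case (ii). For small $\underline c$ we have $20B\le1$ in both cases. Hence $\bE e^{\langle m,\tilde m\rangle}\le2$, and Lemma \ref{le:mix} applies.

\medskip
\noindent{\it Part (iii).} We first show that two independent clocks are seldom close. Again put $D=d/k$. For $\kappa\ge1$, let $N$ be the number of $i\le2d$ with $|h(i/d)-\tilde h(i/d)|\le\kappa/l$. By Lemma \ref{le:two}(a), given $\tilde h$ and $\Gcal_{i_0/d}$, an index $i>i_0$ is counted with probability at most $\kappa\min\{1,(6D/(i-i_0))^\tau\}$. Since $\tau>1$, these probabilities sum to at most $C\kappa D$. Lemma \ref{le:jn} gives
\begin{equation}
\label{eq:meet}
\bE\exp\left({c\,kN\over\kappa d}\right)\le2 .
\end{equation}

For the shape $Af_\omega$ we have $\langle m,\tilde m\rangle=\sum_{j,j'}a_{jj'}\omega_j\omega_{j'}$, where
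$$
a_{jj'}=A^2\sum_{i=1}^{2d}\phi(lh(i/d)-j+1)\,\phi(l\tilde h(i/d)-j'+1).
$$
An index $i$ contributes to the diagonal only if $h(i/d)$ and $\tilde h(i/d)$ lie in the same cell $((j-1)/l,j/l)$. Thus $\sum_ja_{jj}\le K^2A^2N$, with $\kappa=1$. Each cell contains at most $2d/l+1\le3d/l$ sampling points of either clock. All absolute row and column sums of $(a_{jj'})$ are therefore at most $\delta=3K^2dA^2/l$. Its operator norm is at most $\delta$, and its squared Frobenius norm is at most $l\delta^2$.

Let $\omega$ be uniform on $\{\pm1\}^l$. We use the exponential form of the Hanson--Wright inequality: there are absolute constants $c,C$ such that
$$
\bE_\omega\exp\Big(\sum_{j\ne j'}a_{jj'}\omega_j\omega_{j'}\Big)\le\exp\Big(C\sum_{j,j'}a_{jj'}^2\Big)
$$
whenever the operator norm is at most $c$ (Rudelson and Vershynin, 2013, proof of Theorem 1.1). In our case $dA^2$ is at most a small multiple of $\min\{k,\sqrt{lL}\}$, and $k\le l$. Hence $\delta\le c$, $Cl\delta^2\le(1-\xi)L/4$, and (\ref{eq:meet}) gives $\bE e^{K^2A^2N}\le2$. Integrating first over $\omega$ and then over the clocks, we obtain
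$$
\bE_\omega\bE_{h,\tilde h}\,e^{\langle m,\tilde m\rangle}\le2n^{(1-\xi)/4}.
$$
By Markov's inequality, $\bE_{h,\tilde h}\,e^{\langle m,\tilde m\rangle}\le n^{(1-\xi)/2}$ for all but a fraction $2n^{-(1-\xi)/4}$ of the codes. Lemma \ref{le:mix} applies to each such code.

\subsubsection{Upper bound}

The following lemma also serves for smooth shapes. Let $\osc_l(x)$ be the supremum of $|f(y)-f(z)|$ over $y,z\in(x-1/l,x+1/l)$.

\begin{lemma}
\label{le:upper}
Let $f$ be a shape with $\|f\|_2=A$, and suppose that $\|\osc_l\|_2\le A/5$ for a real number $1\le l\le d/3$. Then $f$ is detectable under $\Ccal_\beta(\eta)$ if $dA^2\ge CE_n(l)$, where $C$ depends only on $\beta$.
\end{lemma}

\noindent{\it Proof.} Fix the true clock $h$. The cells $I_i=(h((i-1)/d),h(i/d)]$ cover $(0,1]$, and their lengths lie between $1/(2d)$ and $3/(2d)\le1/(2l)$. The step function equal to $m_i$ on $I_i$ is thus within $A/5$ of $f$ in $L_2$, which gives $\|m\|^2\ge(2d/3)(4A/5)^2$. If $|y_i-h(i/d)|\le1/(2l)$, then $|f(y_i)-m_i|\le\osc_l(x)$ for all $x\in I_i$. For any such points $y_i$,
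\begin{equation}
\label{eq:approx}
\sum_{i=1}^{2d}(f(y_i)-m_i)^2\le2d\,\|\osc_l\|_2^2\le\|m\|^2/4 .
\end{equation}

The class $\Ccal_\beta(\eta)$ has a $1/(2l)$-net in the supremum norm whose size $\mathcal N$ satisfies $\log\mathcal N\le C(\eta l)^{1/\beta}$ (Kolmogorov and Tikhomirov, 1959). Normalize the nonzero vectors (\ref{eq:model}) produced by the net, and correlate each with the data at every location. Reject if some correlation exceeds $2\{\log(n\mathcal N)\}^{1/2}$. The type I error is at most $1/n$. By (\ref{eq:approx}), one of the correlations has mean at least $(\sqrt3/2)\|m\|$. The risk therefore tends to zero if $dA^2\ge C\{L+(\eta l)^{1/\beta}\}$.

Alternatively, let $w$ be the largest power of two not exceeding $d/(3l)$, and cut the true window into $q\le13l$ bins of size $w$. Apply (\ref{eq:approx}) with $y_i$ equal to the value of the clock at the first index in the bin of $i$. This shows that $m$ is within $\|m\|/2$ of a vector that is constant on bins, so $\nu\ge3\|m\|^2/4$. By Lemma \ref{le:scan}, the risk of $W_n^*$ tends to zero if $dA^2\ge C(L+\sqrt{lL})$. \hfill$\Box$

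\medskip
Let $f=Af_0$ with $f_0\in\Scal(l,K)$, and put $l'=100K^2l\le d/3$. Then
$$
\|\osc_{l'}\|_2^2\le2KA\int\osc_{l'}\le2KA\cdot{2\over l'}\cdot AKl={A^2\over25}.
$$
Theorem \ref{th:oscupper} follows from Lemma \ref{le:upper} with $l'$ in place of $l$.

\subsection{Smooth shapes}

It remains to prove Theorem \ref{th:smooth}. Let $g$ denote the minimum in the definition of $\gamma_n(d)$. It is the solution of
\begin{equation}
\label{eq:balance}
dg^2=\min\left\{g^{-1/(\alpha\beta)},\ (g^{-1/\alpha}L)^{1/2}\right\}.
\end{equation}

\subsubsection{Lower bound}

The coded shapes (\ref{eq:code}) satisfy $\|Af_\omega\|_2=A$ and $\|Af_\omega\|_\alpha\le CAl^\alpha$. They thus belong to $\Hcal_\alpha(M)$ when $A\le cl^{-\alpha}$. Take $A=\underline c\gamma_n(d)$, and choose $l$ according to the largest of the three terms of $\gamma_n(d)$.

If $(L/d)^{1/2}$ is the largest, take $l=1$. Then $A\le3\underline c$ and $dA^2\le9\underline c^2L$, so Theorem \ref{th:osclower}(iii) applies. If $d^{-\alpha}$ is the largest, take $l=d$. The identity clock then gives $m=0$. If $g$ is the largest, take $l=\lfloor g^{-1/\alpha}\rfloor\in[1,d]$. Then $A\le3\underline c\,l^{-\alpha}$, and (\ref{eq:balance}) gives $dA^2\le C\underline c^2E_n(l)$. Theorem \ref{th:osclower}(iii) again supplies an undetectable shape.

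\subsubsection{Upper bound}

Let $f\in\Hcal_\alpha(M)$, $A=\|f\|_2\le M$ and $\delta=(A/M)^{1/\alpha}$. We claim that $\|\osc_l\|_2\le A/5$ for $l=C_1/\delta$, with $C_1\ge1$ large enough.

If $\alpha\le1$, this holds because $\osc_l$ is bounded by $M(2/l)^\alpha$ and vanishes outside $[-1,2]$. If $\alpha>1$, then $\osc_l(x)\le\int_{x-1/l}^{x+1/l}|f'|$, so $\|\osc_l\|_2\le(2/l)\|f'\|_2$. Let $\zeta$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil\alpha\rceil$. Put $\zeta_\delta(x)=\zeta(x/\delta)/\delta$. Young's inequality and Taylor's formula give
$$
\|f'\|_2\le\|f*\zeta_\delta'\|_2+\|f'-f'*\zeta_\delta\|_2\le CA/\delta+CM\delta^{\alpha-1}=2CA/\delta,
$$
which proves the claim.

Now let $A\ge\overline c\gamma_n(d)$ with $\overline c$ large. Since $A\ge\overline cd^{-\alpha}$, we have $l\le d/3$. Since $A\ge\overline cg$, we have $l\le g^{-1/\alpha}$. By (\ref{eq:balance}),
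$$
dA^2\ge\overline c^{\,2}(L+dg^2)\ge\overline c^{\,2}E_n(l),
$$
and Lemma \ref{le:upper} completes the proof.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{le:jn}}

Let $S_t=\sum_{i\le t}V_i$ and $S=S_N$. Define stopping times $\tau_0=0$ and
$$
\tau_{p+1}=\min\{t>\tau_p:|S_t-S_{\tau_p}|>4B\},
$$
with $\min\emptyset=\infty$. By summing over the values of a stopping time $\tau$, we see that $\bE(|S-S_\tau|\mid\Gcal_\tau)\le B$ on $\{\tau<\infty\}$. On $\{\tau_{p+1}<\infty\}$ we have $4B<|S-S_{\tau_p}|+|S-S_{\tau_{p+1}}|$. Taking expectations gives
$$
4B\,\bP(\tau_{p+1}<\infty)\le2B\,\bP(\tau_p<\infty),
$$
so $\bP(\tau_p<\infty)\le2^{-p}$.

Let $P$ be the first $p$ with $\tau_p=\infty$. Each of the $P$ stages changes the partial sum by at most $5B$, so $|S|\le5BP$. Since $\bP(P>p)\le2^{-p}$,
$$
\bE e^{|S|/(20B)}\le\bE e^{P/4}\le\sum_{p\ge1}2^{-p}e^{p/4}={e^{1/4}\over2-e^{1/4}}<2 .
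$$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Cand\`es, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. {\it Ann. Statist.} {\bf 39}, 278--304.
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\it Ann. Statist.} {\bf 36}, 1726--1757.
\item Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. {\it Ann. Probab.} {\bf 26}, 1198--1211.
\item Birg\'e, L. (2001). An alternative point of view on Lepski's method. In {\it State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser. {\bf 36}, 113--133.
\item Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.
\item Cand\`es, E. J., Charlton, P. R. and Helgason, H. (2008). Detecting highly oscillatory signals by chirplet path pursuit. {\it Appl. Comput. Harmon. Anal.} {\bf 24}, 14--40.
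\item Collier, O. (2012). Minimax hypothesis testing for curve registration. {\it Electron. J. Stat.} {\bf 6}, 1129--1154.
\item Davie, A. M. (2007). Uniqueness of solutions of stochastic differential equations. {\it Int. Math. Res. Not.}, rnm124.
\item Garsia, A. M. (1973). {\it Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, Reading, MA.
\item H\"aggstr\"om, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. {\it Ann. Probab.} {\bf 26}, 1212--1231.
\item Helgason, H. (2008). {\it Nonparametric Detection and Estimation of Highly Oscillatory Signals}. Ph.D. thesis, California Institute of Technology.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\it Math. Methods Statist.} {\bf 2}.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk} {\bf 14}(2), 3--86.
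\item L\^e, K. (2022). Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation. arXiv preprint.
\item Mallat, S. (2012). Group invariant scattering. {\it Comm. Pure Appl. Math.} {\bf 65}, 1331--1398.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no. 82.
\item Sakoe, H. and Chiba, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. {\it IEEE Trans. Acoust. Speech Signal Process.} {\bf 26}, 43--49.
\end{list}

\end{document}
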